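# Contrastive Learning Recovers Non-Uniformly Distributed Latents at a Sharp Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact minimizers of the InfoNCE loss are known to recover uniformly distributed latents on a hypersphere up to an orthogonal map. Experiments suggest that recovery survives when the latents are far from uniform, although the model is then misspecified. We prove this for the unmodified loss, for every marginal density bounded above and below, for any number $M$ of negative samples, and for approximate minimizers. If the marginal on $\mathbb S^{N-1}$ is twice continuously differentiable and positive pairs have von Mises–Fisher concentration $\kappa$, every $\varepsilon$-minimizer has mean squared error $O\big((1+\kappa^{(N-1)/2}/M)\,\varepsilon+\kappa^{-2}\big)$. Both terms are optimal. For infinitely many negatives we also determine the leading distortion exactly. It solves a problem of linear elasticity and vanishes only for the uniform marginal.

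## 1 Introduction

Contrastive methods train an encoder to tell a related observation from unrelated ones, and they have become a standard way to learn from unlabeled data (van den Oord et al., 2018; Chen et al., 2020). Zimmermann et al. (2021) proposed an explanation for their success. Suppose that observations are an injective function $g$ of uniformly distributed latents on $\mathbb S^{N-1}$, and that positive pairs follow a von Mises–Fisher (vMF) law of concentration $\kappa$. Their Theorem 2 states that, with infinitely many negatives, every differentiable minimizer $f$ of InfoNCE inverts $g$ up to an orthogonal map and a scale.

They leave non-uniform marginals as an open question. In their experiments, recovery stays accurate until the marginal becomes more concentrated than the conditional. Matthes et al. (2023) obtain exact recovery under non-uniform marginals by adding a learned offset to the loss, and they too observe that removing the offset changes little. To our knowledge, no quantitative guarantee accounts for these observations. The usual proof matches the model conditional to the true one, and without an offset the two no longer match.

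We prove that, for a marginal density $p$ and $M$ negatives, every $\varepsilon$-minimizer satisfies

$$
\min_{Q\in O(N)}\|f\circ g-Q\|_{L^2}^2\;\le\; C\left[\Big(1+\frac{\kappa^{(N-1)/2}}{M}\Big)\varepsilon+\frac{\|\nabla^2p\|_\infty^2}{\kappa^2}\right].
$$

For $\kappa\ge1$, the constant depends only on $N$ and on upper and lower bounds for $p$. The theorem of Zimmermann et al. corresponds to uniform $p$, $\varepsilon=0$ and $M=\infty$.

We make three contributions:

- We prove this bound for all measurable encoders, together with a version for discontinuous marginals (Theorem 1).
- We show that the factor multiplying $\varepsilon$ is optimal for every $\kappa$ and $M$ (Theorem 2).
- For $M=\infty$ we compute the limit of the rescaled distortion. The rate $\kappa^{-2}$ is attained for every smooth, positive, non-uniform marginal (Theorem 3).

## 2 Related Work

**Contrastive learning.** Wang and Isola (2020) split the limiting loss into an alignment term and a uniformity term. Zhao et al. (2026) expand the latter in spherical harmonics near the uniform law, whereas we need a lower bound valid for all laws. Ma and Collins (2018) show that ranking-based noise contrastive estimation is consistent for any number of negatives when the model is well specified.

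**Nonlinear ICA.** Contrastive identifiability builds on nonlinear independent component analysis with auxiliary variables (Hyvärinen et al., 2019). Rusak et al. (2025) extend the hyperspherical theorem to anisotropic conditionals with a modified loss, and Zaliaduonis et al. (2026) study conditions on the sampling of positive pairs. The closest result on marginals is Theorem 1 of Matthes et al. (2023). It covers connected Euclidean domains and finitely many negatives, but concerns exact optima of a loss with learned offsets.

**Approximate identifiability.** For general softmax models, a small Kullback–Leibler divergence need not imply similar representations (Nielsen et al., 2025). Positive results are available for logistic contrastive ICA (Lyu and Fu, 2022) and for distribution-matching objectives (Klindt et al., 2026; Nicollier et al., 2026). The closest is Theorem 4.4 of Nicollier et al. On the sphere, it bounds the recovery error by the excess alignment loss, provided that both the latents and the representations are exactly uniform. We use the same spectral expansion of the alignment term, but assume neither kind of uniformity.

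## 3 Theory

Let $\mathcal Z=\mathbb S^{N-1}$ with $N\ge2$. Integrals, densities and the $L^2$ norm $\|\cdot\|$ refer to the uniform probability measure. The anchor $z$ has density $p$, and its positive $y_0$ has conditional density

$$
k(z,y)=\frac{e^{\kappa z\cdot y}}{\int e^{\kappa z\cdot y'}dy'} .
$$

The negatives $y_1,\dots,y_M$ are drawn independently from $p$. Throughout, we fix $B\ge2$ and assume

$$
B^{-1}\le p\le B,\qquad \kappa\ge B^{-1}. \tag{1}
$$

Unless stated otherwise, constants $c,C>0$ depend only on $N$ and $B$, and $\asymp$ denotes equality up to such constants.

Observations are generated by an injective Borel map $g:\mathcal Z\to\mathbb R^K$, and the encoder is a Borel map $f:\mathbb R^K\to\mathcal Z$. We use the matched temperature $1/\kappa$, which is equivalent to the normalization of Zimmermann et al. In terms of $h=f\circ g$, the InfoNCE loss minus $\log(M+1)$ is

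$$
\mathcal L_M(h)=\mathbb E\Big[\log\Big(\frac1{M+1}\sum_{i=0}^Me^{\kappa h(z)\cdot h(y_i)}\Big)-\kappa h(z)\cdot h(y_0)\Big].
$$

We write $\mathcal L_M(h,b)$ when an offset $b(y_i)$ is added to each logit $\kappa h(z)\cdot h(y_i)$. The limit as $M\to\infty$ exists by the law of large numbers and bounded convergence, and is denoted by $\mathcal L_\infty$. Set

$$
\operatorname{err}(h)=\min_{Q\in O(N)}\int|h(z)-Qz|^2dz,\qquad \theta=\min\{1,\,M\kappa^{-(N-1)/2}\}.
$$

Up to constants, $\theta$ is the probability that some negative lies as close to the anchor as a typical positive.

The argument has three steps. (1) We compare the finite-$M$ loss with the cross-entropy. (2) We show that a nearly minimal cross-entropy forces $h$ to be nearly orthogonal, uniformly in $\kappa$. (3) We show that the first-order effect of the marginal cancels. All proofs are in Appendix A.

### 3.1 Finitely many negatives control the cross-entropy

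Let $\Delta(z,y)=\kappa\,(h(z)\cdot h(y)-z\cdot y)$ be the error in the logit, and let $\psi(x)=e^x-1-x\ge0$. For a bounded function $D(z,y)$ and finite $M$, define

$$
\mathcal E(D)=\int\Big[\log\int ke^{D}dy-\int kD\,dy\Big]dz,
$$

$$
\mathcal E_M(D)=\int\mathbb E_{y_0,\dots,y_M\overset{\rm iid}{\sim}p}\Big[\min_{t\in\mathbb R}\frac1{M+1}\sum_{i=0}^Mk(z,y_i)\,\psi\big(D(z,y_i)-t\big)\Big]dz .
$$

The quantity $\mathcal E(\Delta)$ is the excess cross-entropy in the analysis of Zimmermann et al., and $\mathcal E_M$ takes its place when $M$ is finite.

**Proposition 1.** *Let $D(z,y)=\Delta(z,y)+\beta(y)$ with $|\beta|\le2\log B$. Then $\mathcal E_M(D)\ge c\,\theta\,\mathcal E(D)$ for every finite $M\ge1$.*

The logits range over an interval of length $2\kappa$, so a direct strong convexity argument loses a factor exponential in $\kappa$. We avoid this loss by using the dimension of the representation: $\mathbb R^N$ contains no $N+2$ equidistant points.

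### 3.2 Near-minimizers of the cross-entropy are nearly orthogonal

Let $\Pi_j$ be the projection onto spherical harmonics of degree $j$. We use a Sobolev norm truncated at the scale of the positive pairs:

$$
\|u\|_\kappa^2=\sum_{j\ge0}\big(1+\min\{j^2,\kappa\}\big)\|\Pi_ju\|^2,\qquad d(h)=\min_{Q\in O(N)}\|h-Q\|_\kappa .
$$

Clearly $\operatorname{err}(h)\le d(h)^2$. The same matrices $Q$ attain both minima, since $Q$ affects only degree one.

**Proposition 2.** *Let $D(z,y)=\Delta(z,y)+\beta(y)$ with $\beta$ bounded. Then $\mathcal E(D)\ge c\,d(h)^2$.*

This plays the role that geometric rigidity (Friesecke et al., 2002) plays in elasticity.

### 3.3 Contrastive learning recovers latents under non-uniform marginals

We measure non-uniformity by

$$
\omega^2=\iint k(z,y)\,(p(z)-p(y))^2\,dy\,dz,\qquad \eta=\sup_z\|\nabla^2p(z)\|_{\rm op},
$$

where $\nabla^2$ is the Hessian on the sphere and $\eta=\infty$ if $p\notin C^2$. For smooth non-uniform $p$, the quantity $\omega^2$ has order $1/\kappa$, and a direct perturbation argument gives only this rate. However, the leading perturbation is antisymmetric in the two points of a pair, while $\Delta$ is symmetric. This leads to the following estimate.

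**Proposition 3.** *If $p\in C^2$ and $M$ is finite, then*

$$
\mathcal L_M(h)-\mathcal L_M(\mathrm{id})\ge c\,\mathcal E_M(\Delta)-C\theta\,\frac\eta\kappa\,\big(d(h)+d(h)^2\big).
$$

Together, the three propositions give our main result.

**Theorem 1.** *Assume (1), and let $M\in\{1,2,\dots,\infty\}$ and $\varepsilon\ge0$.*

*(a) Every Borel map $h:\mathcal Z\to\mathcal Z$ with $\mathcal L_M(h)\le\mathcal L_M(\mathrm{id})+\varepsilon$ satisfies*

$$
\operatorname{err}(h)\le C\Big(\frac\varepsilon\theta+\min\Big\{\omega^2,\frac{\eta^2}{\kappa^2}\Big\}\Big).
$$

*(b) Over pairs $(h,b)$ with $|b|\le\log B$, the loss $\mathcal L_M(h,b)$ is minimized by $(\mathrm{id},-\log p)$, and every $\varepsilon$-minimizer satisfies $\operatorname{err}(h)\le C\varepsilon/\theta$.*

The hypothesis of (a) holds for every $\varepsilon$-minimizer over any class of encoders that contains an inverse of $g$. For each fixed $p$ satisfying (1), we have $\omega\to0$ as $\kappa\to\infty$ (see (13) below). Unmodified InfoNCE therefore recovers the latents in this limit even when $p$ is discontinuous and $M=1$. Part (b) is a quantitative guarantee on the sphere for the offset loss of Matthes et al.

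### 3.4 Both rates are optimal

**Theorem 2.** *Let $p$ be uniform. For all $\kappa\ge B^{-1}$, $M\in\{1,\dots,\infty\}$ and $0<\varepsilon\le\theta$, there is a smooth $\varepsilon$-minimizer $h$ of $\mathcal L_M$ with $\operatorname{err}(h)\ge c\,\varepsilon/\theta$.*

Thus order $\kappa^{(N-1)/2}$ negatives are necessary and sufficient for the excess loss to control the error uniformly in $\kappa$.

We turn to the bias caused by the marginal. For a tangent vector field $v$ of class $H^1$, let $\nabla^sv$ be the symmetric part of its covariant derivative. With $|\cdot|$ the Frobenius norm, put

$$
J(v)=\int\Big[p\,|\nabla^sv|^2+\tfrac12(\operatorname{div}\nabla p)(\operatorname{div}v)\Big]dz .
$$

**Theorem 3.** *Fix a positive density $p\in C^2$. Then $J$ has a unique minimizer $v_p$ that is $L^2$-orthogonal to all fields $z\mapsto\Omega z$ with $\Omega$ skew-symmetric. Suppose that $\mathcal L_\infty(h_\kappa)\le\inf\mathcal L_\infty+o(\kappa^{-2})$ as $\kappa\to\infty$, where the infimum is over all Borel maps. If $Q_\kappa$ attains $\operatorname{err}(h_\kappa)$, then*

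$$
\kappa\,(Q_\kappa^\top h_\kappa-\mathrm{id})\to v_p\quad\text{in }L^2,\qquad \kappa^2\operatorname{err}(h_\kappa)\to\|v_p\|^2 .
$$

*Moreover, $v_p=0$ if and only if $p$ is uniform.*

On the circle, for example, $v_p'=(\alpha-p'')/(4p)$, where the constant $\alpha$ is fixed by $\int v_p'=0$.

## 4 Conclusion

InfoNCE tolerates non-uniform marginals. For a smooth marginal and infinitely many negatives, it displaces the latents by an amount of order exactly $1/\kappa$, in a direction given by an explicit variational problem. The upper bound holds for any number of negatives, which affects only how accurately the loss must be minimized.

Our results concern the population loss with a vMF conditional, matched temperature and matched dimension. We have not tracked how the constants depend on $N$ and $B$, and we do not claim that the rate $\omega^2$ for rough marginals is optimal. Marginals that vanish on part of the sphere remain open.

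## A Appendix

### A.1 Notation and spectral estimates

Put $\rho(z,y)=\frac\kappa2|z-y|^2$, $a(z,y)=\frac\kappa2|h(z)-h(y)|^2$ and $\Lambda=k(z,z)\ge1$. Then

$$
k=\Lambda e^{-\rho},\qquad\Delta=\rho-a,\qquad ke^\Delta=\Lambda e^{-a}=k(h(z),h(y)).
$$

Polar coordinates give $\Lambda\asymp\kappa^{(N-1)/2}$ and $\int\Lambda e^{-t\rho}dy\le C_t$ for $t>0$. In particular, $\theta\asymp\min\{1,M/\Lambda\}$. Under $k(z,\cdot)$, the vector $\sqrt\kappa(y-z)$ converges with all moments, as $\kappa\to\infty$, to a standard Gaussian vector $\xi$ in the tangent space at $z$. The reflection $y\mapsto y^*=2(z\cdot y)z-y$ preserves the uniform measure and $\rho(z,\cdot)$.

For a probability measure $\pi$ and a bounded function $D$,

$$
\log\int e^Dd\pi-\int D\,d\pi=\min_t\int\psi(D-t)\,d\pi, \tag{2}
$$

and the minimum is attained at $e^t=\int e^Dd\pi$.

We recall some standard facts (Atkinson and Han, 2012). Let $N_j\le\binom{N+j-1}{j}$ be the dimension of the harmonics of degree $j$. Let $P_j$ be the corresponding Gegenbauer polynomial, normalized so that $P_j(1)=1=\max_{[-1,1]}|P_j|$. By the Funk–Hecke formula, a kernel $w(z\cdot y)$ acts on degree $j$ as multiplication by $\int w(z\cdot y)P_j(z\cdot y)dy$. For the kernel $e^{sz\cdot y}$ this multiplier is

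$$
c_j(s)=\Gamma(N/2)\,(2/s)^{N/2-1}I_{N/2-1+j}(s),
$$

where $I_\nu$ is the modified Bessel function. Hence $k$ has eigenvalues $\lambda_j=c_j(\kappa)/c_0(\kappa)>0$. Write $\lambda=\lambda_1$ and $r_j=\lambda_{j+1}/\lambda_j$. The Bessel recurrence and the Turán inequality $I_\nu^2>I_{\nu-1}I_{\nu+1}$, valid on $(0,\infty)$ for $\nu\ge1$ (Thiruvenkatachar and Nanjundiah, 1951), give

$$
\frac1{r_j}=\frac{N+2j}\kappa+r_{j+1},\qquad r_{j+1}<r_j. \tag{3}
$$

**Lemma 1.**

*(a) We have $\gamma:=\frac{N\lambda}{1+\lambda}-\kappa(1-\lambda)\ge c$ and $\kappa(1-\lambda)\ge c$. For $j\ge2$, we have $\kappa(\lambda-\lambda_j)\ge c\min\{j^2,\kappa\}$.*

*(b) For $u\in L^2$,*
$$
\kappa\iint\Lambda e^{-\rho/4}|u(y)-u(z)|^2\le C\sum_j\min\{j^2,\kappa\}\|\Pi_ju\|^2 .
$$

*(c) We have $\iint\Lambda e^{-\rho/4}|\Delta|\le C\big(d(h)+d(h)^2\big)$.*

*Proof.* (a) The case $j=0$ of (3) gives $N\lambda=\kappa(1-\lambda_2)$ and $\lambda_2<\lambda^2$. Hence $\gamma=\kappa(\lambda^2-\lambda_2)/(1+\lambda)>0$. The functions $\lambda$, $\kappa(1-\lambda)=\int k\rho\,dy$ and $\gamma$ are positive and continuous in $\kappa$. Their limits at infinity are $1$, $(N-1)/2$ and $1/2$, so they are bounded below on $[B^{-1},\infty)$.

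For $j\ge1$, (3) gives $1/r_j>1/r_{j-1}\ge2j/\kappa+r_j$, that is, $r_j<e^{-\operatorname{arsinh}(j/\kappa)}$. Since $\operatorname{arsinh}$ is subadditive on $[0,\infty)$,

$$
\lambda_j/\lambda=r_1\cdots r_{j-1}\le e^{-\operatorname{arsinh}(j(j-1)/(2\kappa))}\le1-c\min\{j^2/\kappa,1\}\qquad(j\ge2).
$$

(b) The left side equals $2\kappa\sum_j\|\Pi_ju\|^2\int\Lambda e^{-\rho/4}(1-P_j(z\cdot y))\,dy$. Markov's polynomial inequality gives $|P_j'|\le j^2$ on $[-1,1]$. Hence $1-P_j(z\cdot y)\le\min\{2,j^2\rho/\kappa\}$, and the claim follows.

(c) Orthogonal maps do not change $\Delta$, so assume $h=\mathrm{id}+u$ with $\|u\|_\kappa=d(h)$. Then

$$
\Delta=-\kappa\,(y-z)\cdot(u(y)-u(z))-\tfrac\kappa2|u(y)-u(z)|^2. \tag{4}
$$

Apply Cauchy–Schwarz and (b). ∎

### A.2 Proof of Proposition 1

For a fixed anchor $z$, a subscript $i$ denotes evaluation at $(z,y_i)$. Put $S=\sum_{i=0}^Mk_i$ and $G=\min_t\sum_{i=0}^Mk_i\psi(D_i-t)$. By exchangeability,

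$$
\mathcal E_M(D)=\int\mathbb E\,[k_0G/S]\,dz, \tag{5}
$$

where all $y_i$ are independent with density $p$.

An average of $M+2$ terms is the mean of its leave-one-out averages, and a minimum of means is at least the mean of the minima. Thus $\mathcal E_M$ is nondecreasing in $M$. Replacing $M$ by $\min\{M,\lfloor\Lambda\rfloor\}$, we may assume that $M\le\Lambda$ and $\theta\asymp M/\Lambda$.

**Step 1: a deterministic inequality.** Let $\psi_\pm(x)=\psi(x)\mathbf 1\{\pm x>0\}$, $w_i=k_i/k_0$, $\delta_i=D_i-D_0$ and $V=G/k_0$. Define

$$
W=\sum_{i\ge1}w_i,\qquad X=\sum_{i\ge1}w_i\psi_+(\delta_i),\qquad Y=\sum_{i\ge1}w_i\psi_-(\delta_i).
$$

We claim that

$$
Y+\log(1+X)\le C(1+W)V. \tag{6}
$$

By (2), $V=\sum_{i\ge0}w_i\psi(\delta_i-t)$, where $\sum_{i\ge0}w_ie^{\delta_i}=(1+W)e^t$. The term $i=0$ gives $\psi(-t)\le V$. Summing the identity $\psi(x+t)=\psi(x)+\psi(t)+(e^x-1)(e^t-1)$ at $x=\delta_i-t$ with weights $w_i$ yields

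$$
X+Y=V+(1+W)\psi(t).
$$

If $t\le1$, then $\psi(t)\le C\psi(-t)\le CV$, and (6) follows. If $t>1$, then $V\ge\psi(-t)\ge t/e$ by convexity, and $Y\le V$ because $\psi_-$ is nonincreasing. Also $1+X\le(1+W)e^t$, so $\log(1+X)\le(1+W)t$. This proves (6).

**Step 2: averaging over $y_1,\dots,y_M$.** Let $\mathcal C_z$ be the cap of geodesic radius $r=(B\kappa)^{-1/2}\le1$ about $z$. Its measure is $|\mathcal C|\asymp1/\Lambda$, and on it $\rho\le1$ and $k\asymp\Lambda$. Write $\langle\cdot\rangle$ for the average over uniform $z$ and uniform $y_0\in\mathcal C_z$. Fix such a pair and put

$$
\delta(y)=D(z,y)-D_0,\qquad\Psi_\pm=\int k\,\psi_\pm(\delta)\,dy .
$$

Conditionally on $(z,y_0)$, we have $w_i\le C$ and $\mathbb E[w_i\psi_\pm(\delta_i)]\asymp\Psi_\pm/\Lambda$. Also $\mathbb EW\le C$ and $\mathbb EX\le C\Psi_+$. Each summand of $X$ is at most

$$
w_ie^{\delta_i}=e^{a_0-a_i+\beta(y_i)-\beta(y_0)}\le B^4e^{a_0}.
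$$

The function $\ell(x)=\log(1+x)/x$, with $\ell(0)=1$, is decreasing and satisfies $\ell(Cx)\ge\ell(x)/C$ for $C\ge1$. By (6),

$$
\frac V{1+W}\ge c\sum_{i\ge1}\frac{w_i\psi_-(\delta_i)+w_i\psi_+(\delta_i)\,\ell(X)}{(1+W)^2}.
$$

For each $i$, consider the event that $X$ and $W$, with their $i$-th summands omitted, are at most $4\mathbb EX$ and $4\mathbb EW$. It is independent of $y_i$, and it has probability at least $1/2$ by Markov's inequality. On this event, $W\le C$ and $X\le C(e^{a_0}+\Psi_+)$. Therefore

$$
\mathbb E\frac V{1+W}\ge c\,\theta\,(\Psi_-+\Phi),\qquad\Phi:=\Psi_+\,\ell(e^{a_0}+\Psi_+).
$$

Since $k_0G/S=k_0V/(1+W)$, restricting (5) to $y_0\in\mathcal C_z$ gives

$$
\mathcal E_M(D)\ge c\,\theta\,\langle\Psi_-+\Phi\rangle. \tag{7}
$$

**Step 3: an upper bound on $\mathcal E(D)$.** The integrand of $\mathcal E(D)$ at $z$ equals $\log\int ke^\delta dy-\int k\delta\,dy$. We claim that it is at most $\Psi_-+4\log(1+\Psi_+)$. If $\Psi_+\le1$, use the bound $\Psi_-+\Psi_+$, which is (2) with $t=0$. If $\Psi_+>1$, use $e^x\le2+2\psi_+(x)$ and $-x\le1+\psi_-(x)$.

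For any $L\ge1$,

$$
\log(1+\Psi_+)\le2e^L\Phi+2a_0\mathbf 1\{a_0>L\}.
$$

Indeed, if $\Psi_+\ge e^{a_0}$, then $\Phi\ge\frac12\log(1+\Psi_+)$. If $\Psi_+<e^{a_0}$ and $a_0\le L$, then $\Phi\ge\Psi_+/(2e^L)$. In the remaining case, $\log(1+\Psi_+)\le\log(1+e^{a_0})\le2a_0$. Hence

$$
\mathcal E(D)\le8e^L\langle\Psi_-+\Phi\rangle+8\big\langle a_0\mathbf 1\{a_0>L\}\big\rangle. \tag{8}
$$

**Step 4: large stretches.** All points $x_0,\dots,x_{N+1}\in\mathbb R^N$ satisfy

$$
|x_0-x_1|^2\le C\sum_{i,j,l\text{ distinct}}\big||x_i-x_j|^2-|x_i-x_l|^2\big| .
$$

To see this, normalize to $x_0=0$ and diameter one. The sum cannot vanish, because $N+2$ distinct points in $\mathbb R^N$ are never equidistant. By compactness it is bounded below.

Apply this to $x_i=h(z_i)$, where $z_0,\dots,z_{N+1}$ are pairwise within geodesic distance $r$. Write $a_{ij}=a(z_i,z_j)$ and $D_{ij}=D(z_i,z_j)$. Since $|a_{ij}+D_{ij}|\le C$ and $|x|\le1+\psi_-(x)+\psi_-(-x)$, there is a constant $C_1\ge1$ such that

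$$
a_{01}\le C_1+C_1\sum_{i,j,l\text{ distinct}}\psi_-(D_{ij}-D_{il}).
$$

With $L=2C_1$, this implies

$$
a_{01}\mathbf 1\{a_{01}>L\}\le L\sum_{i,j,l\text{ distinct}}\psi_-(D_{ij}-D_{il}).
$$

Integrate over all such tuples. Given $z_0$ and $z_1$, the other $N$ points may lie anywhere in the cap of radius $r/2$ about their midpoint. So the left side integrates to at least $c|\mathcal C|^{N+1}\langle a_0\mathbf 1\{a_0>L\}\rangle$. In each term on the right, all points lie in $\mathcal C_{z_i}$, where $k(z_i,\cdot)\ge c/|\mathcal C|$. So each term integrates to at most $C|\mathcal C|^{N+1}\langle\Psi_-\rangle$.

Thus $\langle a_0\mathbf 1\{a_0>L\}\rangle\le C\langle\Psi_-\rangle$. Together with (7) and (8), this proves the proposition. ∎

### A.3 Proof of Proposition 2

The alignment term rewards an encoder for having a nonzero mean. The next lemma shows that the uniformity term penalizes the mean by more than this reward. Its use of kernel duality is inspired by the variational formula for the Sinkhorn negentropy in Feydy et al. (2019).

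**Lemma 2.** *Let $m=\int h$ and let $\beta$ be bounded. Then*

$$
\int\log\Big(\int k(h(z),h(y))\,e^{\beta(y)}dy\Big)dz-\int\beta\;\ge\;\frac{N\lambda}{1+\lambda}|m|^2 .
$$

*Proof.* The reproducing kernel Hilbert space $\mathcal H$ of $k$ has norm $\|\varphi\|_{\mathcal H}^2=\sum_j\|\Pi_j\varphi\|^2/\lambda_j$. We first bound this norm for $\varphi(x)=e^{q\cdot x}$, where $q\in\mathbb R^N$ and $s=|q|$. Here $\|\Pi_j\varphi\|^2=N_jc_j(s)^2$. With $E_j=\prod_{i=0}^{j-1}(N+2i)$,

$$
N_j\le\frac{E_j}{j!},\qquad c_j(s)=\frac{s^j}{E_j}\sum_{l\ge0}\frac{(s^2/4)^l}{l!\,(N/2+j)_l}\le\frac{s^j}{E_j}e^{s^2/(2N)},\qquad\frac1{\lambda_j}\le\frac{E_j}{(N\lambda)^j},
$$

where $(\cdot)_l$ is the rising factorial. The last bound holds because (3) gives

$$
\frac1{r_i}\le\frac{N+2i}N\Big(\frac N\kappa+r_1\Big)=\frac{N+2i}{N\lambda}.
$$

The factors $E_j$ cancel in $N_jc_j(s)^2/\lambda_j$, and summing over $j$ gives

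$$
\|\varphi\|_{\mathcal H}^2\le\exp\Big(\frac{1+\lambda}{N\lambda}|q|^2\Big). \tag{9}
$$

Let $\mu$ be the image of the measure $e^{\beta(y)}dy$ under $h$. Put $F(x)=\int k(x,x')\,d\mu(x')$, $w=\varphi/F$ and $I=\int\varphi w\,d\mu$. The reproducing property, Cauchy–Schwarz and $2w(x)w(x')\le w(x)^2+w(x')^2$ give

$$
I^2\le\|\varphi\|_{\mathcal H}^2\iint k(x,x')w(x)w(x')\,d\mu\,d\mu\le\|\varphi\|_{\mathcal H}^2\int w^2F\,d\mu=\|\varphi\|_{\mathcal H}^2\,I .
$$

So $I\le\|\varphi\|^2_{\mathcal H}$. Since $I=\int e^{2q\cdot h+\beta}/F(h)\,dz$, Jensen's inequality and (9) yield

$$
2q\cdot m+\int\beta-\int\log F(h)\le\frac{1+\lambda}{N\lambda}|q|^2 .
$$

Choose $q=N\lambda m/(1+\lambda)$. ∎

*Proof of Proposition 2.* Since $\sum_j\|\Pi_jh\|^2=1$,

$$
-\iint k\Delta=\kappa\sum_{j\ge0}(\lambda-\lambda_j)\|\Pi_jh\|^2 .
$$

Also $\iint k\,\beta(y)=\int\beta$. Lemma 2 and Lemma 1(a) therefore give

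$$
\mathcal E(D)\ge\gamma|m|^2+\kappa\sum_{j\ge2}(\lambda-\lambda_j)\|\Pi_jh\|^2\ge c\,\|h-\Pi_1h\|_\kappa^2 .
$$

Write $\Pi_1h(z)=QAz$ with $Q$ orthogonal and $A$ positive semidefinite. From $\|\Pi_1h\|\le1$ we get $|Az|\le\sqrt N$. As $|h(z)|=1$,

$$
|z^\top(A^2-I)z|=\big||Az|^2-1\big|\le(1+\sqrt N)\,|h(z)-\Pi_1h(z)| .
$$

The $L^2$ norm of $z^\top Hz$ is a norm on symmetric matrices $H$, and so is equivalent to the Frobenius norm. Hence $|A-I|\le|A^2-I|\le C\|h-\Pi_1h\|$. It follows that $\|h-Q\|_\kappa^2\le C\,\mathcal E(D)$. ∎

### A.4 Proof of Proposition 3

In this section, expectations refer to the sampling scheme of the loss. With $\pi_i=k_i/S$, we have $\mathcal L_M(h)-\mathcal L_M(\mathrm{id})=R+T$, where

$$
R=\mathbb E\Big[\log\sum_i\pi_ie^{\Delta_i}-\sum_i\pi_i\Delta_i\Big],\qquad T=\mathbb E\Big[\sum_i\pi_i\Delta_i-\Delta_0\Big]=M\,\mathbb E\,\frac{k_1(\Delta_1-\Delta_0)}S .
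$$

Given $z$, the law of $(y_0,\dots,y_M)$ has density $k_0/p(y_0)$ with respect to independent draws from $p$. So (1), (2) and (5) give $R\asymp\mathcal E_M(\Delta)$. It remains to bound $T$.

**Step 1: a kernel representation.** Write $y=y_1$ and $y'=y_0$, and let $k'$ and $\rho'$ denote evaluation at $(z,y')$. Define

$$
F_z(s)=\int(1-e^{-sk'})\,p(y')\,dy',\qquad F(s)=\int(1-e^{-sk'})\,dy',\qquad H_z(s)=p(z)\,(1-F_z(s))^{M-1}.
$$

The function $F$ does not depend on $z$. Insert $1/S=\int_0^\infty e^{-sS}ds$, integrate out $y_2,\dots,y_M$, and exchange $y$ and $y'$ in the term containing $\Delta_0$. This gives $T=\iint k\,\Delta\,\Xi\,dy\,dz$, where

$$
\Xi(z,y)=M\int_0^\infty e^{-sk}H_z(s)\int k'e^{-sk'}\big(p(y)-p(y')\big)\,dy'\,ds .
$$

Since $k\Delta$ is symmetric, only $\Xi(z,y)+\Xi(y,z)$ matters.

**Step 2: cancellation.** Along a unit-speed great circle, $0<p(t)\le p(0)+tp'(0)+\eta t^2/2$ for all real $t$. Hence $|\nabla p|^2\le2B\eta$. The planar rotation taking $z$ to $y$ moves no point farther than it moves $z$, so

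$$
|F_z-F_y|\le C\sqrt\eta\,|z-y|\,F .
$$

Moreover $0\le1-F_z\le1-F/B$ and $F/B\le1/2$. The mean value theorem and the bound $xe^{-x/B}\le Ce^{-x/(2B)}$ for $x\ge0$ now give

$$
H_z\le Ce^{-MF/(2B)},\qquad|H_z-H_y|\le C\sqrt\eta\,|z-y|\,e^{-MF/(2B)} .
$$

The inner integral in $\Xi$ equals

$$
\big(p(y)-p(z)\big)\int k'e^{-sk'}dy'+\int k'e^{-sk'}\big(p(z)-p(y')\big)\,dy' .
$$

The first term changes sign when $z$ and $y$ are exchanged. In the symmetrized kernel it is therefore multiplied by $H_z-H_y$, and

$$
|p(y)-p(z)|\,|H_z-H_y|\le C\frac{\eta}{\kappa}\,\rho\, e^{-MF/(2B)} .
$$

In the second term, pair $y'$ with its reflection and use $|2p(z)-p(y')-p(y'^*)|\le C\eta\rho'/\kappa$. Altogether,

$$
|\Xi(z,y)+\Xi(y,z)|\le C\frac\eta\kappa\,I,\qquad I:=M\int_0^\infty\!\!\int(\rho+\rho')\,k'e^{-s(k+k')}e^{-MF(s)/(2B)}\,dy'\,ds .
$$

**Step 3: the dependence on $M$.** Drop the last exponential, integrate in $s$, and use $k'/(k+k')\le\sqrt{k'/k}=e^{(\rho-\rho')/2}$. This gives

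$$
I\le C\,(M/\Lambda)(1+\rho)\,e^{\rho/2}. \tag{10}
$$

If $M>\Lambda$, we also use $F(s)\ge\frac12\min\{s,1/\Lambda\}$, which follows from $1-e^{-x}\ge x/2$ on $[0,1]$ and the monotonicity of $F$. The range $s\le1/\Lambda$ contributes at most

$$
M\int_0^\infty e^{-Ms/(4B)}ds\int(\rho+\rho')k'\,dy'\le C(1+\rho).
$$

The range $s>1/\Lambda$ contributes at most $e^{-M/(4B\Lambda)}$ times the right side of (10). In all cases, $I\le C\theta(1+\rho)e^{\rho/2}$. Consequently

$$
|T|\le C\theta\,\frac\eta\kappa\iint\Lambda e^{-\rho/4}|\Delta|,
$$

and Lemma 1(c) completes the proof. ∎

### A.5 Proofs of Theorems 1 and 2

**Lemma 3.** *Let $M$ be finite. For bounded $b$,*

$$
\mathcal L_M(h,b)-\mathcal L_M(\mathrm{id},-\log p)\asymp\mathcal E_M\big(\Delta+b(y)+\log p(y)\big). \tag{11}
$$

*For any $D$ with $|D|\le2\log B+\rho/8$,*

$$
\mathcal E_M(D)\le C\theta\iint\Lambda e^{-\rho/4}D^2. \tag{12}
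$$

*Proof.* For (11) we use the familiar reading of InfoNCE as classification of the positive (van den Oord et al., 2018; Ma and Collins, 2018). Let $D=\Delta+b(y)+\log p(y)$, and let $\pi$ be the probability vector with $\pi_i\propto k_i/p(y_i)$. The left side of (11) is $\mathbb E[\log\sum_i\pi_ie^{D_i}-D_0]$. Pass to independent draws from $p$, which introduces the factor $k_0/p(y_0)$, and average over the position of the positive. By (2), the result is

$$
\int p(z)\,\mathbb E\Big[\min_t\frac1{M+1}\sum_i\frac{k_i}{p(y_i)}\psi(D_i-t)\Big]dz .
$$

This is within a factor $B^2$ of $\mathcal E_M(D)$.

For (12), use $\psi(x)\le x^2e^{|x|}$. The choice $t=0$ gives $\mathcal E_M(D)\le C\iint\Lambda e^{-\rho/4}D^2$. The choice $t=D_0$ in (5), together with $k_0k_1/S\le\sqrt{k_0k_1}$, gives

$$
\mathcal E_M(D)\le CM\Lambda\iiint e^{-3(\rho_0+\rho_1)/8}(D_0^2+D_1^2)\,dy_0\,dy_1\,dz\le C\frac M\Lambda\iint\Lambda e^{-\rho/4}D^2 .
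$$

Take the smaller of the two bounds. ∎

*Proof of Theorem 1.* First let $M$ be finite. By (11) and Propositions 1 and 2, every pair with $|b|\le\log B$ satisfies

$$
c\,\theta\,d(h)^2\le\mathcal L_M(h,b)-\mathcal L_M(\mathrm{id},-\log p).
$$

This proves (b).

For (a), take $b=0$. The right side is then at most $\varepsilon+\mathcal L_M(\mathrm{id})-\mathcal L_M(\mathrm{id},-\log p)$. Adding a function of $z$ to $D$ does not change $\mathcal E_M(D)$. So by (11) and (12), this difference of losses is at most

$$
C\,\mathcal E_M\big(\log p(y)-\log p(z)\big)\le C\theta\iint\Lambda e^{-\rho/4}(p(y)-p(z))^2\le C\theta\,\omega^2 .
$$

The last step uses Lemma 1(a,b) and

$$
\omega^2=2\sum_j(1-\lambda_j)\|\Pi_jp\|^2. \tag{13}
$$

Hence $\operatorname{err}(h)\le C(\varepsilon/\theta+\omega^2)$. Since each $\lambda_j\to1$, (13) also shows that $\omega\to0$ as $\kappa\to\infty$.

Next, Propositions 1–3 give $\varepsilon/\theta\ge c\,d(h)^2-C(\eta/\kappa)\big(d(h)+d(h)^2\big)$. If $\eta/\kappa\le c/(2C)$, this implies

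$$
d(h)^2\le C\big(\varepsilon/\theta+\eta^2/\kappa^2\big). \tag{14}
$$

Otherwise $\operatorname{err}(h)\le4\le C\eta^2/\kappa^2$ holds trivially.

For $M=\infty$, fix $h$ and $b$ and let $M\to\infty$ in these inequalities. In (a), use $\varepsilon_M=\max\{0,\mathcal L_M(h)-\mathcal L_M(\mathrm{id})\}$, whose limit is at most $\varepsilon$. This also extends (14) to $M=\infty$. ∎

*Proof of Theorem 2.* By (11), the identity is a global minimizer. Fix a unit vector $q$, and put $v(z)=q-(q\cdot z)z$ and $h_t=(z+tv)/|z+tv|$. For $0<t\le c$, the map $h_t-\mathrm{id}$ has Lipschitz constant at most $Ct$. So $|\Delta|\le Ct\rho\le\rho/8$ by (4). Lemma 3 gives $\mathcal L_M(h_t)-\mathcal L_M(\mathrm{id})\le C\theta t^2$, and this extends to $M=\infty$ by taking limits.

Every orthogonal map has mean zero, whereas $\int h_t=t(1-1/N)q+O(t^2)$. Hence $\operatorname{err}(h_t)\ge|\int h_t|^2\ge ct^2$. Choose $t=c'\sqrt{\varepsilon/\theta}$ with $c'$ small enough. ∎

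### A.6 Proof of Theorem 3

We follow the compactness and Γ-convergence scheme by which Dal Maso et al. (2002) derive linear elasticity. In this section, constants may depend on $p$ and on the fixed test fields, but not on $\kappa$.

Put $\bar p(z)=\int k\,p(y)\,dy$ and $\hat k(z,y)=k(z,y)\,p(y)/\bar p(z)$. By (2), $\mathcal L_\infty(h)-\mathcal L_\infty(\mathrm{id})=R+T$, where

$$
R=\int p(z)\min_t\int\hat k\,\psi(\Delta-t)\,dy\,dz,
$$

$$
T=\iint p(z)(\hat k-k)\Delta=\iint k\,\Delta\,p(y)\,\frac{p(z)-\bar p(z)}{\bar p(z)} .
$$

The last equality uses the symmetry of $k\Delta$.

Call a sequence of sphere-valued maps $h=\mathrm{id}+U/\kappa$, with $\kappa\to\infty$, *admissible with limit $v$* if $\|U\|_\kappa\le C$ and $U\to v$ in $L^2$. Then $v\in H^1$, by Fatou's lemma applied to the harmonic components. The field $v$ is tangent, because $2z\cdot U=-|U|^2/\kappa\to0$ in $L^1$. By Lemma 1(c),

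$$
\iint\Lambda e^{-\rho/4}|\kappa\Delta|\le C. \tag{15}
$$

**Step 1: weak convergence of the logit error.** Let $\varphi(z,y)=\kappa(y-z)^\top A(z)(y-z)+\alpha(z)$, with $A$ and $\alpha$ continuous. We claim that admissible sequences satisfy

$$
\iint k\,\varphi\,\kappa\Delta\;\to\;-\int\mathbb E\big[(\xi^\top A\xi+\alpha)\;\xi^\top(\nabla^sv)\xi\big]\,dz. \tag{16}
$$

By (15) and uniform approximation, we may assume that $A$ and $\alpha$ are Lipschitz. The quadratic term of (4) contributes $O(1/\kappa)$, by Lemma 1(b). The linear term contributes

$$
\int U(z)\cdot\Big[\kappa\int k\,\big(\varphi(z,y)+\varphi(y,z)\big)(y-z)\,dy\Big]dz .
$$

The bracket is uniformly bounded, for two reasons. First, $|\varphi(y,z)-\varphi(z,y)|\le C(1+\rho)|y-z|$. Second, $\varphi(z,y)(y-z)$ is an odd polynomial in $y-z$, and $y^*-z=-(y-z)-2\rho z/\kappa$. Its values at $y$ and $y^*$ therefore sum to $O((1+\rho)\rho/\kappa)$.

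So these linear functionals of $U$ are uniformly bounded on $L^2$. On a fixed smooth tangent field $w$, Taylor's formula shows that they converge to the right side of (16) with $w$ in place of $v$. Approximating $v$ in $H^1$ by such fields proves (16).

**Step 2: the limit of $T$.** Taylor's formula and the reflection symmetry give $\kappa(\bar p-p)\to\frac12\operatorname{div}\nabla p$ uniformly. Hence, uniformly in $(z,y)$,

$$
\kappa\,p(y)\,\frac{p(z)-\bar p(z)}{\bar p(z)}=-\tfrac12\operatorname{div}\nabla p(z)+o(1)(1+\rho).
$$

By (15) and (16), $\kappa^2T\to\frac12\int(\operatorname{div}\nabla p)(\operatorname{div}v)$.

**Step 3: a lower bound on $R$.** Let $A$ be a continuous symmetric matrix field with $A(z)z=0$, and take $\alpha=-\operatorname{tr}A$ in $\varphi$. Set

$$
\chi=\varphi\,\mathbf 1\{\rho\le\sqrt\kappa\}-\int\hat k\,\varphi\,\mathbf 1\{\rho\le\sqrt\kappa\}\,dy .
$$

Then $\int\hat k\chi\,dy=0$ and $|\chi|\le C\sqrt\kappa$. Moreover $\hat k/k=1+o(1)(1+\rho)$ and $\int k\varphi\,dy\to0$ uniformly, so $\chi=\varphi+o(1)(1+\rho)^2$.

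Apply Fenchel's inequality $\psi(x)\ge sx-(1+s)\log(1+s)+s$ with $s=-\chi/\kappa$, which tends to zero uniformly. For every $t$, this gives

$$
\kappa^2\int\hat k\,\psi(\Delta-t)\,dy\ge-\int\hat k\,\chi\,\kappa\Delta\,dy-\big(\tfrac12+o(1)\big)\int\hat k\chi^2dy .
$$

For symmetric forms on the tangent space, $\operatorname{Cov}(\xi^\top A\xi,\xi^\top A'\xi)=2\operatorname{tr}(AA')$. So (15) and (16) yield

$$
\liminf\kappa^2R\ge\int p\,\big(2\operatorname{tr}(A\nabla^sv)-|A|^2\big).
$$

Let $A\to\nabla^sv$ in $L^2$. Together with Step 2, we obtain

$$
\liminf\kappa^2\big(\mathcal L_\infty(h)-\mathcal L_\infty(\mathrm{id})\big)\ge J(v). \tag{17}
$$

**Step 4: a matching upper bound.** For a smooth tangent field $w$, the maps $h=(z+w/\kappa)/|z+w/\kappa|$ are admissible with limit $w$. They satisfy $|\Delta|\le C\rho/\kappa\le C$. Under $\hat k(z,\cdot)$, the quantity $\kappa\Delta$ converges with all moments to $-\xi^\top(\nabla^sw)\xi$. Taking $t=-\operatorname{div}w(z)/\kappa$ in $R$ gives

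$$
\kappa^2\psi(\Delta-t)=\tfrac12(\kappa\Delta+\operatorname{div}w)^2+O\big((1+\rho)^3/\kappa\big).
$$

Thus $\limsup\kappa^2R\le\int p|\nabla^sw|^2$. By Step 2 and the density of smooth fields in $H^1$,

$$
\limsup\kappa^2\big(\inf\mathcal L_\infty-\mathcal L_\infty(\mathrm{id})\big)\le\inf J. \tag{18}
$$

**Step 5: conclusion.** Families $h_\kappa$ as in the theorem exist, since each infimum is finite. Put $U_\kappa=\kappa(Q_\kappa^\top h_\kappa-\mathrm{id})$. By (14), $\|U_\kappa\|_\kappa\le C$ for large $\kappa$, and so

$$
\sum_{j>l}\|\Pi_jU_\kappa\|^2\le C/\min\{l^2,\kappa\}.
$$

Every sequence $\kappa\to\infty$ therefore has a subsequence along which $U_\kappa$ converges in $L^2$ to some $v$. By (17) and (18), $v$ minimizes $J$. The first-order optimality condition for $Q_\kappa$ makes $U_\kappa$, and hence $v$, orthogonal to all fields $\Omega z$ with $\Omega$ skew-symmetric.

Since $\operatorname{div}v=\operatorname{tr}\nabla^sv$, the functional $J$ is a strictly convex function of $\nabla^sv$. Two minimizers therefore differ by a Killing field, and the Killing fields of the sphere are exactly the fields $\Omega z$. Hence $v=v_p$ is unique, and the whole family converges. In particular, $\kappa^2\operatorname{err}(h_\kappa)=\|U_\kappa\|^2\to\|v_p\|^2$.

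If $p$ is uniform, then $v_p=0$. Conversely, if $v_p=0$, then the linear part of $J$ vanishes on all tangent fields of class $H^1$. Testing it with $\nabla p$ gives $\int(\operatorname{div}\nabla p)^2=0$, so $p$ is constant. ∎
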